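\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sparse Recovery with Chebyshev Matrices: Theory, Sign Counting Algorithm,
and Application in Highly Coherent Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact recovery of sparse vectors with arbitrary signs and arbitrary support from
highly coherent measurements. An $M\times N$ matrix is a Chebyshev matrix if its maximal minors
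are nonzero and share one sign. Examples are obtained by sampling polynomials, Laplace transforms
or Gaussian convolutions at any distinct positive points. We prove that a single deterministic
polynomial time algorithm recovers every $k$-sparse vector from exact data for every Chebyshev
matrix with $M\ge160k^2\log_2(4k)$ rows. The bound involves neither $N$, nor the conditioning of
the matrix, nor a separation of the support. The algorithm reweights the columns according to the
signs of certain determinants, and its number of arithmetic operations is polynomial in $M$ and
$\log N$. In particular, a real polynomial with $k$ terms can be interpolated efficiently from
any $O(k^2\log k)$ positive points. Next, we consider over-sampled discrete cosine transform
(DCT) matrices with refinement factor $F$. For every choice of distinct frequencies, their row
space contains a Chebyshev matrix with $\lfloor M/2\rfloor$ rows once $M$ is a large multiple of
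$1+N/F$. For these matrices we also show that a semidefinite program recovers all $k$-sparse
vectors from $O(k+N/F)$ rows. This order is optimal for arbitrary frequencies. In the same
regime, minimization of a fixed transformed $l_1$ penalty fails on a $2$-sparse vector when $F$
is large.
\end{abstract}

\noindent\textbf{Keywords:} Compressed sensing, coherent matrices, total positivity, sparse
signal recovery theory, super-resolution without separation, sparse interpolation, convergence
analysis.

\section{Introduction}

Compressed sensing \cite{CRT} seeks a vector $x\in\R^N$ with at most $k$ nonzero entries from
$y=Ax$, where $A$ is an $M\times N$ matrix and $M<N$. If any $2k$ columns of $A$ are independent,
then $x$ is the only solution of
\begin{equation}\label{eq:l0}
\min_{z\in\R^N}\|z\|_0\quad\text{s.t.}\quad Az=y .
\end{equation}
Problem \eqref{eq:l0} is NP-hard in general \cite{Nat}, and exhaustive search takes about $N^k$
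steps. The standard conditions under which it can be solved efficiently, such as the restricted
isometry property (RIP), require the columns of $A$ to be far from parallel.

Matrices that sample a smooth kernel on a fine grid violate this requirement. Zhang and Xin
\cite{ZX} asked for a recovery method that works however the matrix is conditioned. They proposed
the transformed $l_1$ (TL1) penalty $\rho_a(t)=(a+1)|t|/(a+|t|)$, minimized by a difference of
convex functions algorithm. It performed well in their experiments on over-sampled DCT matrices
of coherence up to $0.9999$. Their recovery theorems assume RIP or a null space property,
however, and their coherent experiments use separated spikes.

Exact recovery theorems for coherent matrices have relied on one of three additional assumptions.
The first is \emph{positivity of the signal}. Nonnegative vectors are recovered by linear
programming from about $2k$ measurements that form a Chebyshev system \cite{DT,dCG,SRR}. The
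second is \emph{separation of the support}, under which $l_1$ minimization handles both signs for
Fourier and Gaussian kernels \cite{CF,TBSR,BF}. The third is \emph{algebraic structure of the
samples}. Prony's method and its relatives need only $2k$ measurements, but these must come from
successive powers of one operator, as equally spaced samples do \cite{BT,PP}. Recovery by low
rank Hankel matrices likewise starts from equally spaced samples, which are then subsampled or
randomly compressed \cite{CC,CQXY,Xu}. A related line of work approximates sums of sinusoids
without separation from sample points chosen by the algorithm \cite{CKPS,CCSW,RZ}. For sparse
polynomials sampled at prescribed positive rational points, Borodin and Tiwari \cite{BoT} proved
that the interpolation problem is decidable. \emph{This leaves the question whether some broad
class of highly coherent matrices admits efficient recovery of all sparse vectors, with none of
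the three assumptions.}

We consider the following classical condition \cite{GK,Kar}.

\begin{cond}\label{cond}
The $M\times M$ minors of $A$, with columns taken in increasing order, are all nonzero and have
the same sign.
\end{cond}

We call such a matrix a \emph{Chebyshev matrix}. The condition can be read as a null space
property, since it is equivalent to every nonzero vector of ${\rm Ker}(A)$ having at least $M$
sign changes. It allows coherence arbitrarily close to $1$. It also defines an open set of
matrices, so it provides no algebraic identity of the kind that Prony's method uses.

In this paper, we show that \textbf{for every Chebyshev matrix with $M\ge160k^2\log_2(4k)$ rows,
all $k$-sparse vectors can be recovered exactly in deterministic polynomial time, whatever their
signs, amplitudes and spacing.} To our knowledge, no polynomial time method was known for this
class with any number of rows bounded in terms of $k$ alone. For over-sampled DCT matrices with
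arbitrary frequencies we obtain the optimal order $k+N/F$ for the number of rows.

The method slides a window along a grid of columns and records the sign of one determinant at
each position. A variation diminishing argument shows that many positions are marked by these
signs. An elimination argument shows that only $O(k\log k)$ marked windows can miss the support
of $x$. Increasing the weight of the marked windows therefore draws the grid towards the support.
Several ingredients are known. The first count expresses the self-duality of convex curves, or
the positivity of the twist map \cite{MS}, and we prove it by knot insertion as in \cite{LR}. A
single elimination step is the Rolle argument behind Descartes' rule of signs \cite{Kar}. The
weight update follows Littlestone \cite{Lit} and Clarkson \cite{Cla}. The window test, the
$O(k\log k)$ bound on its errors, and their use for sparse recovery appear to be new.

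Section 2 states the recovery theorem and the sign counts behind it. Section 3 gives the
algorithm and proves that it converges. Section 4 treats over-sampled DCT matrices, and section 5
compares the results with TL1 and other penalties. Section 6 concludes. The longer proofs are in
the appendices.

\section{Chebyshev Matrices and Their Recovery Theory}

Write $[N]=\{1,\dots,N\}$. Let $a_j$ be the columns of $A$, and let $A_T$ be the submatrix with
columns in $T$, in increasing order. Negating a row if necessary, we may assume in proofs that
the minors in Condition \ref{cond} are positive. The condition is preserved when columns are
projected out.

\begin{lem}\label{lem:erase}
Let $A$ be an $M\times N$ Chebyshev matrix, let $H\subset[N]$, and suppose $m=M-|H|\ge1$. Let $Q$
be an $m\times M$ matrix whose kernel is the range of $A_H$. Then the columns
\begin{equation}\label{eq:erase}
a_j'=(-1)^{|\{h\in H:\,h>j\}|}\,Qa_j,\qquad j\notin H,
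\end{equation}
form a Chebyshev matrix.
\end{lem}

\begin{proof}
There is $c\ne0$ with $\det(Qv_1,\dots,Qv_m)=c\det(A_H,v_1,\dots,v_m)$ for all $v_i$, because
both determinants are volume forms on the quotient space. The signs in \eqref{eq:erase} multiply
to the sign of the permutation that sorts the columns of $(A_H,a_{j_1},\dots,a_{j_m})$.
\end{proof}

\subsection{Exact Sparse Recovery}

\begin{theo}[Exact recovery for Chebyshev matrices]\label{thm:main}
Let $A$ be an $M\times N$ Chebyshev matrix, let $k\ge1$, and suppose
\begin{equation}\label{eq:M}
M\ge160\,k^2\log_2(4k).
\end{equation}
For every $x\in\R^N$ with $\|x\|_0\le k$, Algorithm \ref{alg} below returns $x$ from $y=Ax$ after
at most $1+7k\ln N$ iterations. It reads at most $2M$ columns of $A$ per iteration. The total
number of arithmetic operations and comparisons is polynomial in $M$ and $\log N$. For rational
$A$ and $y$, the number of bit operations is polynomial in the size of the input.
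\end{theo}

The proof is in section \ref{sec:conv}. A matrix is \emph{totally positive} if its minors of all
sizes are positive. For such matrices, some of the measurements may also be wrong.

\begin{cor}[Recovery with outliers]\label{cor:tp}
Let $A$ be totally positive and let \eqref{eq:M} hold. If $y=Ax+e$ and $\|x\|_0+\|e\|_0\le k$,
then $x$ and $e$ can be recovered within the time bounds of Theorem \ref{thm:main}, with $N+M$ in
place of $N$.
\end{cor}

\begin{proof}
Append to $A$ the columns $(-1)^{i-1}\mathbf e_{M+1-i}$, $i=1,\dots,M$, where the $\mathbf e_i$
are the coordinate vectors. Consider a maximal minor that uses the new columns $i_1<\dots<i_r$. By
Laplace expansion it is a minor of $A$ (equal to $1$ if $r=M$) times $-1$ to the power
\[
\sum_{l=1}^r\big[(M+1-i_l)+(M-r+l)+(i_l-1)\big]+\frac{r(r-1)}2=2rM .
\]
So the extended matrix satisfies Condition \ref{cond}, and $y$ is a combination of at most $k$ of
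its columns.
\end{proof}

\begin{rmk}
The matrix $(e^{t_i\lambda_j})$ is totally positive whenever $t_1<\dots<t_M$ and
$\lambda_1<\dots<\lambda_N$ \cite{GK,Kar}. After changes of variable and positive scalings of
rows and columns, Corollary \ref{cor:tp} therefore covers the following problems.
\begin{itemize}
\item[(i)] \emph{Sparse interpolation.} A real polynomial with $k$ terms and degree less than $N$
is recovered from its values at any $M$ distinct positive points. Columns are computed by
repeated squaring, so the number of arithmetic operations is polynomial in $M$ and $\log N$.
\item[(ii)] \emph{Deconvolution.} A signed sum of $k$ Gaussians $e^{-(t-\lambda_j)^2/2\sigma^2}$,
with centers on any given grid, is recovered from its values at any $M$ distinct points. The
common width $\sigma$ is arbitrary.
\item[(iii)] \emph{Laplace inversion.} The same holds for a signed sum of $k$ exponentials
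$e^{-\lambda_jt}$.
\end{itemize}
\end{rmk}

\subsection{Locating the Support by Signs}\label{sec:signs}

In this subsection $A$ is an $m\times L$ Chebyshev matrix with $m\ge3$. Extend its columns to all
integer indices by $a_{j+L}=(-1)^{m-1}a_j$. Moving the first column of a determinant to the last
place also produces the factor $(-1)^{m-1}$. Hence
\begin{equation}\label{eq:cyc}
\det(a_{j_1},\dots,a_{j_m})>0\qquad\text{whenever }j_1<\dots<j_m<j_1+L .
\end{equation}

\begin{defin}[Grid, windows and marks]\label{def}
A \emph{grid} is a set $G=\{g_1<\dots<g_n\}\subset[L]$ with $n\ge m$, extended by
$g_{i+n}=g_i+L$. Its \emph{width} is $\tau=n-m+1$. Define the linear functionals
\[
D_i(y)=\det(a_{g_i},a_{g_{i+1}},\dots,a_{g_{i+m-2}},y).
\]
The \emph{window} $J_i\subset[L]$ consists of the residues modulo $L$ of the integers in
$[g_{i-\tau},g_i]$. An index $i\in[n]$ is \emph{marked} if $D_i(y)D_{i+1}(y)\ge0$.
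\end{defin}

We have $D_{i+n}=(-1)^{m-1}D_i$. Modulo $L$, the determinant $D_i$ uses all grid points except
$g_{i-\tau},\dots,g_{i-1}$. Let $s\in[L]\setminus G$. If $s\notin J_i$, then $s$ has a translate
in $(g_i,g_{i+m-1})$. The number of columns to the right of this translate is larger by one in
$D_{i+1}$ than in $D_i$. By \eqref{eq:cyc},
\begin{equation}\label{eq:alt}
D_i(a_s)D_{i+1}(a_s)<0\qquad\text{for }s\notin G\cup J_i .
\end{equation}
Thus if $y=a_s$, every marked window contains $s$. The next two lemmas show that much of this
survives for a sum of $k$ columns, however strongly they cancel. They are proved in appendices
\ref{app:many} and \ref{app:false}.

\begin{lem}[Many marks]\label{lem:many}
For every $y\in\R^m$, at least $\tau-1$ indices are marked.
\end{lem}

\begin{lem}[Few false marks]\label{lem:false}
Let $y=Ax$, where $x$ has support $S$ with $|S|\le k$ and $S\not\subset G$. Then at most
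$2k\lceil\log_2k\rceil$ marked indices $i$ satisfy $J_i\cap S=\emptyset$.
\end{lem}

The remaining case is simpler.

\begin{lem}[Support inside the grid]\label{lem:inside}
Let $y=Ax\ne0$, where $x$ has support $S\subset G$. Then $D_i(y)\ne0$ for some $i\in[n]$, and
$J_i\cap S\ne\emptyset$ for every such $i$.
\end{lem}

\begin{proof}
For $i,l\in[m]$, the number $D_i(a_{g_{m-1+l}})$ is zero if $l<i$ and positive if $l=i$. So
$D_1,\dots,D_m$ are independent, and one of them does not vanish at $y$. If
$J_i\cap S=\emptyset$, then every column in $S$ occurs in $D_i$ up to sign, and $D_i(y)=0$.
\end{proof}

\section{Sign Counting Algorithm}

\subsection{Algorithm for the Constrained Model}

The algorithm keeps a probability vector $w$ on the columns. At each iteration it projects out
the heaviest columns, places a grid at quantiles of the remaining weight, and raises the weight
of the windows singled out in section \ref{sec:signs}. Set
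\[
\tau_0=4k\lceil\log_2k\rceil+2,\qquad m=\lceil M/2\rceil,\qquad L=N-\lfloor M/2\rfloor .
\]
Then $L\ge m$, and \eqref{eq:M} implies $M\ge40k\tau_0$.

\begin{algo}[Sign counting]\label{alg}
Initialize $w_j=1/N$ for all $j$, and repeat the following steps.
\begin{enumerate}
\item Let $H$ consist of $\lfloor M/2\rfloor$ indices of largest weight. If $Az=y$ has a solution
supported in $H$, return it.
\item Form the $m\times L$ Chebyshev matrix \eqref{eq:erase} and the vector $Qy$. Steps 3 and 4
refer to these, with $[N]\setminus H$ identified with $[L]$ in increasing order.
\item Arrange half-open arcs of lengths $w_j$, $j\notin H$, in order to form a circle. Place $m$
equally spaced points on it. Put into $G$ every index whose arc contains one of these points. Add
arbitrary indices outside $H$ until $G$ has $n=\min\{m-1+\tau_0,\,L\}$ elements.
\item Compute
\[
E_1=\{i\in[n]:D_i(Qy)D_{i+1}(Qy)\ge0\},\qquad E_2=\{i\in[n]:D_i(Qy)\ne0\}.
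\]
\item Let $f_j=0$ for $j\in H$. For $j\notin H$ let
\[
f_j=\frac{|\{i\in E_1:j\in J_i\}|}{|E_1|}+\frac{|\{i\in E_2:j\in J_i\}|}{|E_2|},
\]
where $0/0=0$. Replace each $w_j$ by $w_j(1+f_j)/(1+\sum_lw_lf_l)$.
\end{enumerate}
\end{algo}

Only signs and zero tests of determinants affect the weights. The iterates are therefore
unchanged by invertible row operations and by positive scalings of the columns.

\subsection{Convergence Theory}\label{sec:conv}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S$ be the support of $x$. If step 1 returns $z$, then $z-x$ lies in ${\rm Ker}(A)$ and has
at most $M/2+k\le M$ nonzero entries. Hence $z=x$.

Consider an iteration that does not stop. Then $Qy\ne0$, and $Qy$ is a combination of the columns
\eqref{eq:erase} with support $S'=S\setminus H$. We show that $\prod_{s\in S}w_s$ increases by a
fixed factor.

\emph{1) The support gains weight.} If $S'\subset G$, then by Lemma \ref{lem:inside} the set
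$E_2$ is nonempty and each of its windows meets $S'$. If $S'\not\subset G$, then $n<L$, so the
grid has width $\tau_0$. Lemma \ref{lem:many} gives $|E_1|>4k\lceil\log_2k\rceil$. By Lemma
\ref{lem:false}, more than half of the windows indexed by $E_1$ meet $S'$. In both cases
$\sum_{s\in S}f_s\ge1/2$, and so
\begin{equation}\label{eq:gain}
\prod_{s\in S}(1+f_s)\ge\frac32 .
\end{equation}

\emph{2) The total weight grows little.} Every $j\notin H$ satisfies
$w_j\le1/(|H|+1)\le2/M$. The indices strictly between two cyclically consecutive grid points form
an arc containing none of the $m$ equally spaced points. Their total weight is thus at most
$1/m\le2/M$. A window consists of at most $\tau_0+1$ grid points and $\tau_0$ such gaps. Its
weight is at most $(4\tau_0+2)/M\le5\tau_0/M$. Consequently,
\begin{equation}\label{eq:loss}
\sum_lw_lf_l\le\frac{10\tau_0}{M}\le\frac1{4k}.
\end{equation}

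\emph{3) Termination.} By \eqref{eq:gain} and \eqref{eq:loss}, the iteration multiplies
$\prod_{s\in S}w_s$ by at least $\frac32e^{-1/4}>\frac76$. This product is initially at least
$N^{-k}$ and never exceeds $1$. So at most $k\ln N/\ln(7/6)\le7k\ln N$ iterations fail to stop.

\emph{4) Cost.} Steps 1, 2 and 4 are linear algebra on the columns in $H\cup G$, of which there
are at most $2M$. The other columns need not be formed. The vector $w$ is piecewise constant, and
each iteration adds $O(M)$ breakpoints. If $w$ is stored as a list of intervals, then $H$, $G$
and the update are found by sorting, summation and binary search. This takes a number of
operations polynomial in $M$ and $\log N$. For rational input, each iteration does its linear
algebra afresh on entries of $A$ and $y$. Before normalization, each weight is a product of at
most $7k\ln N$ fractions, whose denominators are at most $4M^2$ and do not depend on $j$. All
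numbers therefore have polynomial bit length.
\end{proof}

\section{Over-sampled DCT Matrices}

The over-sampled DCT matrix of \cite{ZX}, with refinement factor $F>0$, has entries
\begin{equation}\label{eq:dct}
A_{ij}=\frac1{\sqrt M}\cos\frac{2\pi\omega_i(j-1)}F,\qquad i\in[M],\ j\in[N].
\end{equation}
In \cite{ZX} the frequencies are random. Here $\omega_1,\dots,\omega_M$ are \emph{arbitrary}
distinct numbers in $[0,1]$, and $M<N$. The ratio $N/F$ is the length of the signal in Rayleigh
lengths. Put
\[
\zeta_j=\frac{(j-1)^2}{4N^2}\in[0,1/4).
\]

\subsection{Chebyshev Structure}

The matrix \eqref{eq:dct} need not satisfy Condition \ref{cond}. When $M$ is large compared with
$N/F$, however, combinations of its rows are very close to powers of $\zeta_j$.

\begin{lem}\label{lem:dct}
Suppose $M\ge410\max\{1,N/F\}$. For each integer $0\le r\le M/2$ there is a function
\begin{equation}\label{eq:ur}
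u_r(\zeta)=\zeta^r+\sum_{l\ge M}c_{rl}\zeta^l,\qquad|c_{rl}|\le4^{-l},
\end{equation}
such that $(u_r(\zeta_j))_{j\in[N]}$ is an explicit combination of the rows of \eqref{eq:dct}.
The rows obtained for $0\le r<\lfloor M/2\rfloor$ form a Chebyshev matrix.
\end{lem}

The proof is in appendix \ref{app:dct}. It follows that Algorithm \ref{alg}, applied to these
combinations of the measurements, recovers all $k$-sparse vectors from $O(k^2\log(2k)+N/F)$ rows
of \eqref{eq:dct}.

\subsection{Recovery from the Optimal Number of Rows}

The form \eqref{eq:ur} carries more information than signs, and it allows a bound that is linear
in $k$. For $z\in\R^N$, define the moments $\mu_r(z)=\sum_jz_j\zeta_j^r$ and the finite rank
Hankel operator $\mathcal H(z)=(\mu_{r+l}(z))_{r,l\ge0}$ on $\ell^2$. Let
\[
\|z\|_{\mathcal H}=\|\mathcal H(z)\|_* ,
\]
where $\|\cdot\|_*$ is the nuclear norm. Nuclear norms of Hankel matrices of equally spaced
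samples were used in \cite{CC,CQXY,Xu}. Here the entries are moments, which are not observed. We
consider the constrained model
\begin{equation}\label{eq:sdp}
\min_{z\in\R^N}\|z\|_{\mathcal H}\quad\text{s.t.}\quad Az=y .
\end{equation}

The vectors $\kappa_j=(\zeta_j^r)_{r\ge0}$ are independent, with Gram matrix
$\Gamma_{jl}=1/(1-\zeta_j\zeta_l)$, and $\mathcal H(z)=\sum_jz_j\kappa_j\kappa_j^T$. Hence
$\|\cdot\|_{\mathcal H}$ is a norm, and
\[
\|z\|_{\mathcal H}=\|\Gamma^{1/2}\diag(z)\Gamma^{1/2}\|_*
=\min\{{\rm tr}(\Gamma Y):-Y\preceq\diag(z)\preceq Y\}.
\]
Thus \eqref{eq:sdp} is a semidefinite program with $N\times N$ matrices. Replacing $\Gamma$ by
the identity would give $l_1$ minimization.

\begin{theo}[Exact and stable recovery for DCT matrices]\label{thm:dct}
Let $A$ be the matrix \eqref{eq:dct}, let $k\ge1$, and suppose $M\ge410\max\{k,N/F\}$. For every
$x\in\R^N$, each minimizer $\hat x$ of \eqref{eq:sdp} with $y=Ax$ satisfies
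\[
\|\hat x-x\|_{\mathcal H}\le8\min_{\|x'\|_0\le k}\|x-x'\|_{\mathcal H}.
\]
In particular, every $k$-sparse vector is recovered exactly.
\end{theo}

The proof is in appendix \ref{app:sdp}.

\begin{rmk}
No decoder can improve the order of this bound for arbitrary frequencies. If $M<2k$, two distinct
$k$-sparse vectors have the same measurements. If $M<(N-1)/F$, the choice $\omega_i=iF/(N-1)$
makes the first and last columns equal. Note also that for $F\ge N/k$ the theorem needs only
$O(k)$ rows, without the factor $\log(N/k)$ that RIP requires.
\end{rmk}

\section{Comparison with TL1 and Other Penalties}

A fixed separable penalty cannot give guarantees of the above kind. The following simple
statement applies to TL1 with any fixed $a$. It also applies to $l_1$, $l_p$, SCAD and MCP.

\begin{prop}\label{prop}
Let $\rho$ be continuous and even, with $\rho(0)=0<\rho(1)$. Fix $M$, distinct frequencies
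$\omega_1,\dots,\omega_M$, and the ratio $W=N/F$. For all sufficiently large $N$, the $2$-sparse
vector $x=\mathbf e_1-\mathbf e_2$ does not minimize $\sum_j\rho(z_j)$ subject to $Az=Ax$.
\end{prop}

\begin{proof}
The functions $\cos(2\pi\omega_i\lambda)$ are independent on $[0,W]$. As $N\to\infty$, we can
therefore choose sets $T$ of $M$ columns such that $A_T$ converges to an invertible matrix. Also
$Ax\to0$. The solution $z$ of $Az=Ax$ supported in $T$ then tends to zero. So
$\sum_j\rho(z_j)\to0$, whereas $\sum_j\rho(x_j)=2\rho(1)$.
\end{proof}

Taking $M\ge410\max\{2,W\}$ gives matrices on which the penalty fails while \eqref{eq:sdp}
recovers every $2$-sparse vector. For exact data in this regime, the need for separation
discussed in \cite{ZX} thus comes from the penalties and not from the matrices.

\section{Concluding Remarks}

We have shown that one sign condition on the maximal minors makes the $l_0$ problem solvable in
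polynomial time for all $k$-sparse vectors, once there are $O(k^2\log k)$ rows. For over-sampled
DCT matrices with arbitrary frequencies, a convex program attains the optimal order $k+N/F$.

The results assume exact measurements, apart from the outliers in Corollary \ref{cor:tp}. Under
dense noise, no bound on $\|\hat x-x\|_2$ can hold uniformly over these matrices, because
neighboring columns may be arbitrarily close. The constants have not been optimized, and they are
too large for the matrix sizes tested in \cite{ZX}.

Two questions remain open. The first is whether $O(k)$ rows suffice for polynomial time recovery
with every Chebyshev matrix, given that uniqueness already holds at $M=2k$. The second is whether
total positivity allows a sparse vector with nearly optimal residual to be found from noisy data.

\appendix

\section{Proof of the Lower Bound on Marks (Lemma \ref{lem:many})}\label{app:many}

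\begin{proof}
The sequence $(D_i(y))_{i\in\mathbb Z}$ is periodic up to a fixed sign. Let $v(G)$ be its number
of sign changes per period, with zeros ignored. Each unmarked index gives a sign change. Since
$n-m=\tau-1$, it suffices to prove $v(G)\le m$. This is clear when $n=m$. We show that adding a
point $c$ to $G$ does not increase $v$.

Take a block of $m-1$ consecutive points of the new periodic grid, and let $D$ be its functional.
If the block contains no translate of $c$, then $D=D_i$ for some $i$. Otherwise it consists of
one translate $c'$ and points $g_{i+1},\dots,g_{i+m-2}$, where $g_i<c'<g_{i+m-1}$. The
functionals vanishing on $a_{g_{i+1}},\dots,a_{g_{i+m-2}}$ form a plane spanned by $D_i$ and
$D_{i+1}$. So
\[
D=\alpha D_i+\beta D_{i+1}.
\]
At $a_{g_{i+m-1}}$, the functional $D_{i+1}$ vanishes, while $D$ and $D_i$ are positive by
\eqref{eq:cyc}. Hence $\alpha>0$. At $a_{g_i}$, the functional $D_i$ vanishes, while $D$ and
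$D_{i+1}$ both have sign $(-1)^{m-1}$. Hence $\beta>0$.

Suppose $g_l<c'<g_{l+1}$. As the block passes over $c'$, its functional is first $D_{l-m+2}$. It
is then a positive combination of $D_i$ and $D_{i+1}$ for $i=l-m+2,\dots,l$ in turn, and finally
it is $D_{l+1}$. Up to positive factors, the new sequence therefore samples the piecewise linear
interpolant of the old one at increasing arguments. Such sampling cannot add sign changes.
\end{proof}

\section{Proof of the Upper Bound on False Marks (Lemma \ref{lem:false})}\label{app:false}

For a finite real sequence $e=(e_i)$, let $\var(e)$ be the largest number of sign changes that
can be obtained by assigning signs to its zeros. It is $0$ if $e$ has at most one term. We use
two elementary facts:
\begin{equation}\label{eq:var}
|\{i:e_ie_{i+1}\le0\}|\le2\var(e),\qquad
\var(e)\le\var\big((e_{i+1}-e_i)_i\big)+1 .
\end{equation}
For the first, give every zero $e_i$ the sign $(-1)^i$, and then give every zero the opposite
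sign. Each pair on the left is a sign change for at least one of the two assignments. For the
second, perturb the zeros so as to attain $\var(e)$, by amounts too small to change the sign of a
nonzero difference. The differences across successive sign changes of the perturbed sequence then
alternate in sign.

\begin{proof}[Proof of Lemma \ref{lem:false}]
By \eqref{eq:cyc}, Definition \ref{def} is invariant under cyclic shifts of the indices. We may
therefore assume $L\in S\setminus G$. Write
\[
S\setminus G=\{s_1<\dots<s_q=L\},\qquad s_0=0,\qquad y^\circ=\sum_{p=1}^qx_{s_p}a_{s_p}.
\]
For $B\subset[L-1]$ with $|B|=m-1$, define $\varphi_B(v)=\det(A_B,v)/\det(A_B,a_L)$. This
functional vanishes on the columns in $B$ and equals $1$ at $a_L$. By Condition \ref{cond},
\begin{equation}\label{eq:sign}
\sgn\varphi_B(a_j)=(-1)^{|\{b\in B:\,b>j\}|}\qquad\text{for }j\in[L]\setminus B .
\end{equation}

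Let $T\subset\{s_1,\dots,s_{q-1}\}$ and $0\le p<r\le q$. Let $I$ range, from left to right, over
the runs of $\tau+|T|$ consecutive grid points that lie in $(s_p,s_r)$. Each set
$B=T\cup(G\setminus I)$ has $m-1$ elements. Denote by $e(T;p,r)$ the resulting sequence of
numbers $\varphi_B(y^\circ)$. It may be empty.

\emph{1) False marks are sign changes.} Let $i$ be marked, with $J_i\cap S=\emptyset$. Since
$L\notin J_i$, the window does not wrap around, and it lies in some $(s_p,s_{p+1})$. Let $I$ and
$I'$ be its first and its last $\tau$ grid points. Modulo $L$, the determinants $D_i$ and
$D_{i+1}$ use the columns $G\setminus I$ and $G\setminus I'$. Both sets contain $S\cap G$, so
\[
D_i(y)=D_i(a_L)\,\varphi_{G\setminus I}(y^\circ),\qquad
D_{i+1}(y)=D_{i+1}(a_L)\,\varphi_{G\setminus I'}(y^\circ).
\]
By \eqref{eq:alt}, these two adjacent terms of $e(\emptyset;p,p+1)$ have a nonpositive product.
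Different indices $i$ give different pairs. By \eqref{eq:var}, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{p=0}^{q-1}\var e(\emptyset;p,p+1)\le q\lceil\log_2q\rceil .
\end{equation}

\emph{2) Eliminating one support point.} Let $s\in\{s_1,\dots,s_{q-1}\}\setminus T$ lie outside
the open interval $(s_p,s_r)$. We claim that
\begin{equation}\label{eq:rolle}
\var e(T;p,r)\le\var e(T\cup\{s\};p,r)+1 .
\end{equation}
We may assume that $e(T;p,r)$ has at least two terms. Let $I$ and $I'$ be successive runs. Put
\[
b'=\min I,\qquad b=\max I',\qquad C=T\cup\big(G\setminus(I\cup I')\big).
\]
The two runs give the sets $B=C\cup\{b\}$ and $B'=C\cup\{b'\}$. The points $b$ and $b'$ lie on
the same side of $s$. By \eqref{eq:sign}, $\varphi_B(a_s)$ therefore has one sign $\sigma$ along
the whole sequence. We have
\begin{equation}\label{eq:diff}
\frac{\varphi_{B'}}{\varphi_{B'}(a_s)}-\frac{\varphi_B}{\varphi_B(a_s)}
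=\gamma\,\varphi_{C\cup\{s\}}
\end{equation}
for some scalar $\gamma$, because the left side vanishes on the $m-1$ independent columns in
$C\cup\{s\}$.

Evaluate \eqref{eq:diff} at $a_b$, where $\varphi_B$ vanishes. Since $b'<b$, formula
\eqref{eq:sign} shows that $\varphi_{B'}(a_b)$ and $\varphi_{C\cup\{s\}}(a_b)$ have equal signs
if $s<b$, and opposite signs if $s>b$. So $\sgn\gamma=\sigma$ if $s\le s_p$, and
$\sgn\gamma=-\sigma$ if $s\ge s_r$. In either case this sign does not depend on the run.

Now evaluate \eqref{eq:diff} at $y^\circ$. The unions $I\cup I'$ are exactly the runs that define
$e(T\cup\{s\};p,r)$. Thus, after the terms of $e(T;p,r)$ are divided by numbers of one sign,
their successive differences are the terms of $e(T\cup\{s\};p,r)$ multiplied by numbers of one
sign. The claim follows from \eqref{eq:var}.

\emph{3) Merging adjacent intervals.} Put $T_{p,r}=\{s_{p+1},\dots,s_{r-1}\}$ and
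$V(p,r)=\var e(T_{p,r};p,r)$. Let $p<l<r$. The set $T_{p,r}\setminus T_{p,l}$ has $r-l$ points,
all outside $(s_p,s_l)$. The set $T_{p,r}\setminus T_{l,r}$ has $l-p$ points, all outside
$(s_l,s_r)$. Repeated use of \eqref{eq:rolle} gives
\[
V(p,l)\le\var e(T_{p,r};p,l)+(r-l),\qquad V(l,r)\le\var e(T_{p,r};l,r)+(l-p).
\]
The two sequences on the right are disjoint consecutive pieces of $e(T_{p,r};p,r)$. Therefore
\begin{equation}\label{eq:merge}
V(p,l)+V(l,r)\le V(p,r)+(r-p).
\end{equation}

Every term of $e(T_{0,q};0,q)$ equals $x_L\ne0$, so $V(0,q)=0$. Split $[0,q]$ into two nearly
equal integer intervals, and repeat until all intervals have length one. There are
$\lceil\log_2q\rceil$ levels of splitting. At each level, the terms $r-p$ in \eqref{eq:merge} add
up to at most $q$. This proves \eqref{eq:goal}, and the lemma follows since $q\le k$.
\end{proof}

\section{Proof of the Chebyshev Structure (Lemma \ref{lem:dct})}\label{app:dct}

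\begin{proof}
Interpolate $t^l$ at $d\le l$ distinct nodes in $[0,\Theta]$ by a polynomial of degree less than
$d$. In Newton's formula, the divided difference of order $j$ has modulus at most
$\binom lj\Theta^{l-j}$. The coefficient of $t^r$ in the accompanying product of $j$ linear
factors has modulus at most $2^j\Theta^{j-r}$. Summing over $j$ gives
\begin{equation}\label{eq:newton}
|\text{coefficient of $t^r$ in the interpolant of $t^l$}|\le3^l\Theta^{l-r}.
\end{equation}

Put $t_i=(4\pi\omega_iN/F)^2$ and $\Theta=(4\pi N/F)^2$. Then $\sqrt MA_{ij}=\Phi(t_i,\zeta_j)$,
where
\[
\Phi(t,\zeta)=\sum_{l\ge0}\frac{(-1)^l\,t^l\zeta^l}{(2l)!}.
\]
Interpolate $\Phi(\cdot,\zeta)$ at $t_1,\dots,t_M$. Let $u_r(\zeta)$ be $(-1)^r(2r)!$ times the
coefficient of $t^r$ in the interpolant. It is a combination of the functions $\Phi(t_i,\zeta)$
with coefficients independent of $\zeta$. Interpolation reproduces $t^l$ for $l<M$, so $u_r$ has
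the form in \eqref{eq:ur}.

To bound its coefficients, let $r\le M/2$, $l\ge M$ and $h=l-r$. Then $2h\ge l\ge M$, and
$(2r)!/(2l)!\le1/(2h)!\le(e/M)^{2h}$. Since $410>48\pi e$, we have $9e^2\Theta/M^2\le1/16$. So
\eqref{eq:newton} yields
\[
|c_{rl}|\le(e/M)^{2h}\,9^h\,\Theta^h\le16^{-h}\le4^{-l}.
\]

Finally, let $d=\lfloor M/2\rfloor$, and suppose that $u=\sum_{r<d}\beta_ru_r$ has $d$ distinct
zeros in $[0,1]$. The interpolant of $u$ at these zeros is $0$. Hence $-\sum_r\beta_r\zeta^r$ is
the interpolant of the terms of $u$ of degree at least $M$. By \eqref{eq:newton} with $\Theta=1$,
\[
\|\beta\|_1\le d\sum_{l\ge M}(3/4)^l\,\|\beta\|_1\le2M(3/4)^M\|\beta\|_1 .
\]
This forces $\beta=0$. So $\det(u_r(\xi_j))$ does not vanish on the connected set
$0\le\xi_1<\dots<\xi_d\le1$, and it has one sign there.
\end{proof}

\section{Proof of Exact and Stable DCT Recovery (Theorem \ref{thm:dct})}\label{app:sdp}

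\begin{proof}
Let $x'$ have support $S$ with $|S|\le k$. Let $P$ be the orthogonal projection of $\ell^2$ onto
${\rm span}\{\kappa_j:j\in S\}$. Let $v\in{\rm Ker}(A)$ and $Z=\mathcal H(v)$. We first prove the
null space inequality
\begin{equation}\label{eq:nsp}
\|PZ\|_*\le\tfrac14\|Z\|_* .
\end{equation}
Put $p=7k$, and let $\Pi$ be the projection onto the coordinates $0,\dots,p-1$.

\emph{1) The range of $P$ is concentrated on the first $p$ coordinates.} Let $\xi$ be a unit
vector in this range. Its generating function is
\[
\sum_r\xi_rz^r=\frac{R(z)}{\prod_{j\in S}(1-\zeta_jz)},\qquad\deg R<k .
\]
The root mean square of $R$ is at most $(5/4)^k$ on $|z|=1$, and hence at most $(5/2)^k$ on
$|z|=2$. On the second circle the denominator has modulus at least $2^{-k}$. So
$\sum_r4^r\xi_r^2\le5^{2k}$, which gives
\[
\|(I-\Pi)P\|\le5^k2^{-p}\le0.04 .
\]

\emph{2) The first $p$ rows of $Z$ carry little nuclear norm.} Since $\sum_jv_ju_r(\zeta_j)=0$
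and $|\mu_l(v)|\le\|Z\|_*$, formula \eqref{eq:ur} gives
\[
|\mu_r(v)|\le2\cdot4^{-M}\|Z\|_*\qquad\text{for }r\le M/2 .
\]
For $j=0,\dots,24$, let $Z_j$ consist of the rows $jp,\dots,jp+p-1$ of $Z$. Factor $Z=UV$ with
$\|U\|_F^2=\|V\|_F^2=\|Z\|_*$, and split the rows of $U$ in the same way. Then
\[
\sum_j\|Z_j\|_*^2\le\sum_j\|U_j\|_F^2\|V\|_F^2\le\|Z\|_*^2 .
\]
So $\|Z_j\|_*\le\|Z\|_*/5$ for some $j$. By the Hankel structure, $Z_j$ is $Z_0$ with its first
$jp$ columns deleted. There are at most $24p^2\le M^2$ deleted entries, and each is a moment of
order less than $25p\le M/2$. Hence
\[
\|\Pi Z\|_*=\|Z_0\|_*\le\|Z_j\|_*+2M^24^{-M}\|Z\|_*\le0.21\|Z\|_* .
\]
Now \eqref{eq:nsp} follows from $\|PZ\|_*\le\|\Pi Z\|_*+\|P(I-\Pi)\|\,\|Z\|_*$.

\emph{3) Recovery.} Let $X=\mathcal H(x')$ and $P^\perp=I-P$, so that $X=PXP$. Removing the
off-diagonal blocks of an operator does not increase its nuclear norm. Also
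$P^\perp ZP^\perp=Z-PZ-P^\perp ZP$, and $Z$ is symmetric. Therefore
\[
\|X+Z\|_*\ge\|X+PZP\|_*+\|P^\perp ZP^\perp\|_*\ge\|X\|_*+\|Z\|_*-3\|PZ\|_* .
\]
By \eqref{eq:nsp}, this gives
$\|x'+v\|_{\mathcal H}\ge\|x'\|_{\mathcal H}+\frac14\|v\|_{\mathcal H}$. Take $v=\hat x-x$.
Minimality of $\hat x$ and the triangle inequality give
\[
\|x\|_{\mathcal H}\ge\|x+v\|_{\mathcal H}
\ge\|x\|_{\mathcal H}+\tfrac14\|v\|_{\mathcal H}-2\|x-x'\|_{\mathcal H},
\]
which is the stated bound.
\end{proof}

\end{document}
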